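# A limit law for the fixed points of Lloyd I in high resolution quantization of smooth sources on a bounded range

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Lloyd I algorithm is studied for $r$-th power law distortion, $r\ge1$, when it is trained on $n$ independent samples of a positive $C^2$ density on a bounded interval. For a number of levels of order $n^{2/5}$ or more, the limiting set of its fixed points is determined exactly. The equidistortion principle is replaced by a Lipschitz condition on a rescaled power of the cell distortion. The metric is explicit, and the Lipschitz constant $\kappa_r\in(0,\infty)$ is the same for all such densities. Asymptotically, every fixed point obeys this condition, and every profile which obeys it is approached by fixed points. For $N$ levels drawn from a positive $C^1$ density and $n\sim\alpha N^{5/2}$, this gives a sharp critical value of $\alpha$ up to which the algorithm leaves the density of its levels unchanged. The constant $\kappa_r$ is characterized but not evaluated.

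**Key words:** generalized Lloyd I, $k$-means, high resolution quantization, equidistortion principle, training set size, pinning, scaling limit.

## 1 Introduction

A scalar quantizer with levels $y_1<\dots<y_N$ represents an input by the nearest level. Let $R_j$ be the cell of $y_j$, $\delta_j$ its length and $p(R_j)$ its probability under the input density $p$. The quality of the codebook $y$ is measured by

$$D_r(y)=\int\min_j|x-y_j|^r\,p(x)\,dx. \tag{1}$$

For large $N$, the minimum of $D_r$ is approached by making the cell distortions equal (Panter and Dite, 1951):

$$\delta_j^r\,p(R_j)=\delta_{j+1}^r\,p(R_{j+1}). \tag{2}$$

Martinez and Van Hulle (1995) turned eq. (2) into a learning rule. They compared it with Lloyd I (Lloyd, 1982) on 50,000 Gaussian or exponential samples, and found Lloyd I to be worse and more variable at large $N$. This is remarkable, because both densities are log-concave. When such a density is known, the locally optimal quantizer is unique (Fleischer, 1964; Kieffer, 1983). It raises the question of which quantizers Lloyd I produces from a finite training set at high resolution.

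For fixed $N$, the empirical algorithm is consistent with the one that knows $p$ (Sabin and Gray, 1986). For known $p$ and large $N$, the gradient flow of $D_r$ is described by a diffusion equation whose equilibrium corresponds to eq. (2) (Caglioti *et al.*, 2015; Iacobelli *et al.*, 2019). Finite samples create many spurious fixed points in high dimension (Silva-Sánchez and Lederman, 2025; Lederman *et al.*, 2026). In one dimension the empirical optimum can be computed by dynamic programming (Wu, 1991), but this does not tell where Lloyd I stops. None of these results describes its fixed points when $N$ and $n$ grow together.

In this article we find the law that replaces eq. (2) for smooth positive densities on a bounded range. The sampling noise acts like static friction: it sustains a gradient of cell distortion up to a definite slope, and no further. This resembles the critical state of a hard superconductor (Bean, 1962).

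Several ideas are borrowed from the study of elastic media with impurities. The exponents are those suggested by weak pinning theory (Fukuyama and Lee, 1978; Larkin and Ovchinnikov, 1979). We also use the no-passing rule (Middleton, 1992), stationary barriers (Dirr *et al.*, 2011) and statistical tilt symmetry (Schulz *et al.*, 1988). The main work is to prove that the limiting slope exists, is attained, and is governed by one universal constant.

## 2 High-Resolution Quantization

Throughout, $r\ge1$, and $p$ is a *smooth* density: positive and $C^2$ on the range $[0,1]$, and zero outside it. Put

$$g=p^{1/(r+1)},\qquad \omega(x)=\int_0^x g^{\,1-2r/3},\qquad c_r=\frac1{2^r(r+1)}.$$

Codebooks and cells lie in $[0,1]$, and ties go to the right. The training set consists of $n$ independent samples $X$ from $p$.

One iteration of Lloyd I replaces each $y_j$ by a minimizer of $z\mapsto\sum_{X\in R_j}|X-z|^r$. If there are several (for an empty cell, or for $r=1$), the one nearest to $y_j$ is taken. The levels stay ordered. Every change lowers the training distortion, and the training set has finitely many partitions. Hence the iterates $y^0,y^1,\dots$ stop at a fixed point $y^\infty$.

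Define the *profile* and the *counting function* of a codebook by

$$\varphi_y(x)=n^{2/3}\big(\delta_j^r\,p(R_j)\big)^{5/(3r+3)}\quad(x\in R_j),\qquad F_y(x)=n^{-2/5}\,\#\{j:y_j\le x\}.$$

Eq. (2) says that the profile is constant. For a positive function $\varphi$, write $F_\varphi(x)=\int_0^x g\,\varphi^{-3/5}$. Given a constant $\kappa$, call a function $\varphi\ge0$ on $[0,1]$ *admissible* if

$$|\varphi(x)-\varphi(x')|\le\kappa\,|\omega(x)-\omega(x')|\quad\text{for all }x,x'. \tag{3}$$

Distances between functions are taken in the supremum norm.

**Theorem 1:** For each $r\ge1$ there is a constant $\kappa=\kappa_r\in(0,\infty)$ such that the following holds for every smooth $p$ and every $\varepsilon>0$, as $n\to\infty$.

(a) Let $\nu_0>0$. With probability tending to one, every fixed point with at least $\nu_0n^{2/5}$ levels has a profile within $\varepsilon$ of an admissible function.

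(b) Let $\varphi$ be admissible. With probability tending to one, some fixed point has a profile within $\varepsilon$ of $\varphi$. If $\varphi>0$, its number of levels can be any prescribed $N$ with $N/n^{2/5}\to F_\varphi(1)$.

**Theorem 2:** Let $p$ be smooth and $N/n^{2/5}\to\nu\in(0,\infty)$. Suppose that $F_{y^0}$ converges in probability to a deterministic function $F_0$. The initial codebook may depend on the training set. All limits below are in probability.

(a) If $F_0=F_\varphi$ with $\varphi$ positive and admissible, then $\sup_t\|F_{y^t}-F_0\|\to0$ and $\varphi_{y^\infty}\to\varphi$.

(b) If $F_0=F_\varphi$ with $\varphi$ positive and continuous but not admissible, then for some $\varepsilon>0$ we have $\|F_{y^\infty}-F_0\|\ge\varepsilon$ with probability tending to one.

(c) Let $\varphi=b+\kappa\omega>0$, with $b$ constant and $F_\varphi(1)=\nu$. If $F_0\ge F_\varphi$, then $\varphi_{y^\infty}\to\varphi$. The same holds for $\varphi=b-\kappa\omega>0$ if $F_\varphi(1)=\nu$ and $F_0\le F_\varphi$.

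In cases (a) and (c),

$$n^{2r/5}D_r(y^\infty)\to c_r\int_0^1 g\,\varphi^{3r/5}. \tag{4}$$

The scales have a heuristic explanation, which the proofs do not use. With $m$ samples per cell, neighboring cell lengths differ by a random fraction $m^{-1/2}$. Over $\ell$ cells this displaces the levels by $\ell^{3/2}m^{-1/2}$ cell lengths. At $\ell=m^{1/3}$ the levels can therefore begin to select favorable fluctuations of the sample. These sustain a relative change of $m^{-2/3}$ per cell, which adds up to order one when $N\asymp n^{2/5}$.

## 3 Pinning of the Quantization Levels

Extend $\log p$ to a $C^2$ function on the line, bounded together with its first two derivatives. Put $G(x)=\int_0^xg$. We take the samples to form a Poisson process of intensity $np$ on the line, of which Lloyd I uses those in $[0,1]$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. Conditioning on exactly $n$ samples in $[0,1]$ multiplies probabilities by $O(\sqrt n)$. Statements that hold w.o.p. therefore carry over to the original training set.

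A *chain* is a finite increasing sequence $(y_j)$. Its midpoints are $w_j=(y_j+y_{j+1})/2$ and its *gaps* are $s_j=G(y_{j+1})-G(y_j)$. Put $s(x)=s_j$ on $[y_j,y_{j+1})$, and call $\varphi^\circ(x)=n^{2/3}s(x)^{5/3}$ the *gap profile*. A codebook is viewed as a chain by adding $y_0=-y_1$ and $y_{N+1}=2-y_N$; these two end gaps may vanish.

Let $\psi(u)=\operatorname{sign}(u)|u|^{r-1}$, with $\psi(0)=0$. The *pull* on an interior point of a chain is

$$S_j=\sum_{w_{j-1}<X\le w_j}\psi(X-y_j).$$

Moving either neighbor of $y_j$ to the left cannot increase $S_j$. We refer to this as *monotonicity*. A *barrier* is a chain with all $S_j\le0$. It is *complete* if its first midpoint is $0$ and its last point exceeds $1$.

**Proposition 1:** Let $z_0,z_1,\dots$ be a complete barrier. Put $\bar z_j=\min(z_j,1)$, and $\bar z_j=1$ beyond the last index. Let $d\ge0$ and $\bar z_{N+d}=1$. If $y^0_j\le\bar z_{j+d}$ for all $j$, then $y^t_j\le\bar z_{j+d}$ for all $j$ and $t$.

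*Proof:* Consider one iteration and an index with $z=\bar z_{j+d}<1$, so that $j<N$. Each endpoint of $R_j$ lies weakly to the left of the corresponding endpoint of the barrier cell of $z$.

If $R_j$ ends at or before $z$, all terms of $\sum_{X\in R_j}\psi(X-z)$ are nonpositive. Otherwise this sum contains all the negative terms of the pull on $z$, and a subset of the positive ones. In both cases the sum is nonpositive. By convexity some minimizer is at most $z$, and hence so is the minimizer nearest to $y_j$. QED.

A constant $\kappa\in[0,\infty)$, depending only on $r$, is defined in eq. (11). The next two propositions are proved in Appendices 1 and 2.

**Proposition 2:** Let $B,\varepsilon>0$. W.o.p., every fixed point satisfies

$$\varphi^\circ(x')\le\varphi^\circ(x)+\kappa|\omega(x')-\omega(x)|+\varepsilon$$

for all $x,x'\in[0,1]$ with $\varphi^\circ(x)\le B$. If $\varphi^\circ\le B$ throughout, it also satisfies $\|\varphi_y-\varphi^\circ\|\le\varepsilon$.

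**Proposition 3:** There is a $c_0>0$ with the following property. Let $c=c_0$ or $0<c<\kappa$. Let $\varphi>0$ be continuous, with $\varphi-c\,\omega$ nonincreasing. For every $\varepsilon>0$, w.o.p. there is a complete barrier whose gap profile is within $\varepsilon$ of $\varphi$ on $[0,1]$.

### Proof of Theorems 1 and 2

*Step 1: necessity.* A fixed point with $N\ge\nu_0n^{2/5}$ has an interior gap of size at most $G(1)/(N-1)$. Proposition 2 then bounds $\varphi^\circ$ on all of $[0,1]$. A second application, with a larger $B$, shows that $\varphi^\circ$ is within $\varepsilon$ of the admissible function

$$x\mapsto\inf_{x'}\{\varphi^\circ(x')+\kappa|\omega(x)-\omega(x')|\}.$$

This proves Theorem 1(a).

*Step 2: limits.* A chain has $\int_a^{a'}g/s+O(1)$ points in $(a,a']$. Suppose that the gap profiles of a sequence of codebooks converge uniformly to a continuous function $\tilde\varphi$. By Fatou's lemma,

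$$\liminf\,[F_y(a')-F_y(a)]\ge\int_a^{a'}g\,\tilde\varphi^{-3/5}. \tag{5}$$

If $\tilde\varphi>0$, then $F_y\to F_{\tilde\varphi}$. An interior gap contributes $c_rs_j^{r+1}(1+o(1))$ to $D_r$, so eq. (4) holds with $\tilde\varphi$.

By Step 1 and the Arzelà–Ascoli theorem, the profiles of $y^\infty$ have admissible subsequential limits $\tilde\varphi$, on events of probability tending to one. It suffices to identify these limits.

*Step 3: confinement.* Let $\varphi$ be as in Proposition 3. The counting function of the barrier can be made arbitrarily close to $F_\varphi$. Proposition 1 with $d=\lceil2\varepsilon n^{2/5}\rceil$ then gives, w.o.p. and for all initial codebooks,

$$F_{y^0}\ge F_\varphi-\varepsilon\quad\Longrightarrow\quad F_{y^t}\ge F_\varphi-3\varepsilon\ \text{ for all }t. \tag{6}$$

Indeed, if $z_{j+d}<1$, more than $j$ initial levels lie at or below $z_{j+d}$. This verifies both hypotheses of Proposition 1.

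*Step 4: extremal profiles.* Let $\varphi=b+c\,\omega>0$ with $c\ge\kappa$, $F_\varphi(1)=\nu$ and $F_0\ge F_\varphi$. Suppose that confinement holds for $\varphi$. By eqs. (5) and (6),

$$\int_a^1g\,\tilde\varphi^{-3/5}\le\int_a^1g\,\varphi^{-3/5}\quad\text{for every }a.$$

Hence $\tilde\varphi(1)\ge\varphi(1)$. Since $\tilde\varphi-\varphi$ is nonincreasing, $\tilde\varphi\ge\varphi>0$ everywhere. Now $F_{\tilde\varphi}(1)=\nu=F_\varphi(1)$, which forces $\tilde\varphi=\varphi$.

If $c_0>\kappa$, apply this with $c=c_0$ and $F_0=F_\varphi$. The limit is then not admissible, a contradiction. Therefore $\kappa\ge c_0>0$.

If $\varphi-\kappa\omega$ is nonincreasing, apply eq. (6) to $(c/\kappa)\varphi$ with $c<\kappa$ close to $\kappa$. This gives confinement for $\varphi$, with $4\varepsilon$ in place of $3\varepsilon$. The preceding argument with $c=\kappa$, and its mirror image, prove Theorem 2(c).

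*Step 5: the remaining cases.* If $F_{y^\infty}\to F_\varphi$ along a subsequence, with $\varphi$ positive and continuous, then eq. (5) gives $\tilde\varphi\ge\varphi$. Step 2 then gives $\tilde\varphi=\varphi$, so $\varphi$ is admissible. This proves Theorem 2(b).

For positive admissible $\varphi$, confinement and its mirror image give $\sup_t\|F_{y^t}-F_\varphi\|\to0$. This proves Theorem 2(a). Starting from the quantiles of $F_\varphi$ gives Theorem 1(b). If $\varphi$ has zeros, first replace it by $\varphi+\varepsilon/2$. QED.

## 4 Comparisons

By Hölder's inequality,

$$F_\varphi(1)^r\int g\,\varphi^{3r/5}\ge\Big(\int g\Big)^{r+1},$$

with equality only for constant $\varphi$. The right-hand side, times $c_rN^{-r}$, is the Panter–Dite optimum. Every nonconstant profile therefore loses a constant factor against the quantizer of eq. (2).

### Random initialization

**Corollary 1:** Let $p$ be smooth. Draw the $N$ initial levels independently from a positive $C^1$ density $\lambda$ on $[0,1]$, or at random without replacement from the training set, in which case $\lambda=p$. Let $n/N^{5/2}\to\alpha\in(0,\infty)$, and put

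$$\alpha_c=\left(\frac{\kappa_r}{\max\; g^{2r/3-1}\,\big|\big((g/\lambda)^{5/3}\big)'\big|}\right)^{3/2}\in(0,\infty]. \tag{7}$$

If $\alpha\le\alpha_c$, the empirical distribution of the final levels converges in probability to $\lambda$, and

$$N^rD_r(y^\infty)\to c_r\int p\,\lambda^{-r}.$$

If $\alpha>\alpha_c$, that distribution stays away from $\lambda$ with probability tending to one.

*Proof:* Here $\nu=\alpha^{-2/5}$ and $F_0=F_\varphi$ with $\varphi=\alpha^{2/3}(g/\lambda)^{5/3}$. This function is admissible exactly when $\alpha\le\alpha_c$. Apply Theorem 2(a,b). QED.

Up to $\alpha_c$, Lloyd I run to convergence thus yields the distortion integral of Bennett (1948) for its *initial* point density.

For example, take the truncated exponential $p\propto e^{-\mu x}$, $\mu>0$, and a uniform start. Then

$$\alpha_c=\frac1{p(0)}\left(\frac{3(r+1)\kappa_r}{5\mu}\right)^{3/2}.$$

For $\alpha\ge e^\mu\alpha_c$, the initial profile plus $\kappa\omega$ is nonincreasing. The initial profile therefore crosses, from above, a positive function $b-\kappa\omega$ with the same $\nu$. By Theorem 2(c), this function is the final profile.

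### The worst fixed point

**Corollary 2:** Let $p$ be uniform and $N/n^{2/5}\to\nu\in(0,\frac52\kappa^{-3/5})$. Define $b>0$ by $\int_0^1(b+\kappa x)^{-3/5}dx=\nu$. The largest distortion of an $N$-level fixed point, divided by the optimum $c_rN^{-r}$, converges in probability to

$$\nu^r\int_0^1(b+\kappa x)^{3r/5}\,dx.$$

*Proof:* This value is attained by Theorem 1(b) and Step 2.

Conversely, let $\tilde\varphi$ be the increasing rearrangement of a limiting profile. It is again $\kappa$-Lipschitz. If it vanished at $0$, eq. (5) would give $\nu\ge\frac52\kappa^{-3/5}$. So it is positive.

The functions $\tilde a=\tilde\varphi^{-3/5}$ and $a=(b+\kappa x)^{-3/5}$ both have integral $\nu$. Their difference $\tilde a-a$ is first nonpositive and then nonnegative. Since $\tilde a^{-r-1}$ is nondecreasing, convexity gives

$$\int(a^{-r}-\tilde a^{-r})\ge r\int\tilde a^{-r-1}(\tilde a-a)\ge0.$$

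QED.

These results are asymptotic and concern exact fixed points. The runs of Martinez and Van Hulle were stopped by a tolerance, so slow convergence may also contribute to their tables.

## 5 Conclusion

For smooth sources on a bounded range and at least of order $n^{2/5}$ levels, the profiles of the fixed points of empirical Lloyd I fill out, in the limit, exactly the set defined by eq. (3). One constant $\kappa_r$ determines which positive continuous initial profiles remain unchanged, where the algorithm stops when started beyond an extremal profile, and the resulting distortions. The numerical value of $\kappa_r$, the final profile from other starts, and unbounded ranges are not settled here.

## Appendix 1

We first control the sampling noise uniformly over all chains in a short block. We then define $\kappa$ and prove Proposition 2.

**Definitions:** A *site* is a pair $(x_0,\sigma)$ with $x_0\in[0,1]$ and $\sigma>0$. A *site sequence* consists of a smooth $p$, values $n\to\infty$, and sites for which $n^{2/5}\sigma$ stays in a compact subset of $(0,\infty)$. Limits are taken along an arbitrary site sequence, so they are uniform over such compact sets. Constants $C,c>0$ in the lemmas depend only on $r$, and $n$ is taken large. Put

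$$\ell=\big(n\sigma g(x_0)^r\big)^{1/3}\asymp n^{1/5},\qquad \xi(x)=\frac{G(x)-G(x_0)}{\sigma}.$$

In the region $|\xi|=O(\ell)$ we have $g=g(x_0)(1+o(1))$, and the samples have intensity $\ell^3(1+o(1))$ in the coordinate $\xi$.

A chain in this region has *path* $h_j=\xi(y_j)-j$ and *slopes*

$$v_j=\ell(h_{j+1}-h_j)=\ell(s_j/\sigma-1).$$

Put $V_j=\ell((s_j/\sigma)^r-1)/r$. For gaps comparable to $\sigma$, we have $V_j=v_j+O(v_j^2/\ell)$. The normalized pull is $\rho_j=\sum_Xf_j(X)$, where

$$f_j(x)=\frac{2^r\ell}{n\sigma^rg(y_j)}\,\psi(x-y_j)\,\mathbb 1\{w_{j-1}<x\le w_j\}.$$

**Lemma 1:** For chains with gaps in $[\sigma/3,3\sigma]$:

(a) $n\int f_jp=V_j-V_{j-1}+o(1/\ell)$.

(b) $|f_j|\le C\ell^{-2}$. The changes in $f_j$ caused by moving $h_{j-1},h_j,h_{j+1}$ by at most $\eta\le4$ have a common envelope $\bar f_j\le C\ell^{-2}$. It is supported within $\xi$-distance $C$ of $y_j$, and $n\int\bar f_jp\le C\ell\eta$.

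*Proof:* Consider a half cell of length $a$ on either side of a point $y$, and let $s$ be the corresponding gap. Taylor's formula gives

$$\int_0^au^{r-1}p(y\pm u)\,du=\frac{a^r}{r}\,g(y)\,g(y\pm a)^r\,(1+O(a^2)),$$

and $s=2a\,g(y\pm a)(1+O(a^2))$. The half cell thus contributes $\pm\ell(s/\sigma)^r/r+O(\ell\sigma^2)$. Since $\ell\sigma\to0$, (a) follows.

For (b), moving the endpoints affects a set of $\xi$-length $C\eta$. The factor $1/g(y_j)$ changes by a fraction $o(\eta)$. Finally, since $\psi$ is monotone,

$$\int_{-C}^{C}[\psi(u+C\eta)-\psi(u-C\eta)]\,du\le C'\eta.$$

QED.

At a fixed point, $\sum_{X\in R_j}\psi(X-y_j)$ vanishes for $r>1$ and has modulus at most one for $r=1$. Allowing for samples on the boundaries, $|\rho_j|\le C\ell^{-2}$ whenever the gaps are as in Lemma 1.

Let $\mathcal E$ be the event that the number of samples in every interval $J\subset[-1,2]$ differs from its mean by at most $\sqrt{n|J|}\log n+\log^2n$. It holds w.o.p., by Bernstein's inequality on a grid of mesh $1/n$. Put $\beta=n^{-1/4}$.

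**Lemma 2:** On $\mathcal E$, for $s\in[\sigma/2,2\sigma]$, a point with left gap $s$ and right gap $(1+\beta)s$ has $\rho\ge c\ell\beta$. With the gaps interchanged, $\rho\le-c\ell\beta$.

*Proof:* Each half of $f_j$ is a mixture of interval indicators with total weight at most $C\ell^{-2}$. So $\rho_j$ differs from its mean by $O(\ell^{-1/2}\log n)$. The same holds for the sum over any subinterval of the cell. By Lemma 1(a), the mean has the stated sign and has order $\ell\beta\asymp\ell^{-1/4}$. QED.

Monotonicity gives the following consequence on $\mathcal E$, for fixed points and for chains with $|\rho_j|\le1/\ell$. For each $s\in[\sigma/2,2\sigma]$,

$$\text{the neighbors of a gap of size at most }s\text{ have size at most }(1+\beta)s. \tag{8}$$

So if one gap lies in $[0.8\sigma,1.2\sigma]$, the $O(\ell)$ gaps around it equal it up to a factor $1+O(n^{-1/20})$. Consecutive slopes then differ by $O(n^{-1/20})$.

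Fix an integer $L\ge1$. Let $K_A$ be the set of paths with $\lceil3L\ell\rceil$ gaps, all in $[\sigma/2,2\sigma]$, such that

$$|h_0|\le3,\qquad|v_0|\le A,\qquad|v_i-v_j|\le A\,(|i-j|/\ell)^{1/3}.$$

Shorter paths are extended by repeating their last gap. Cubic Hermite interpolation turns such a path into a function with $h(j/\ell)=h_j$ and $h'(j/\ell)=v_j$. Its derivative has Hölder-$\frac13$ constant at most $CA$.

For an interval $I$ of indices, put $Z_I(h)=\sum_{j\in I}(n\int f_jp-\rho_j)$. Lemma 1(a) gives

$$V_k-V_i=Z_{(i,k]}(h)+\sum_{i<j\le k}\rho_j+o\big((k-i)/\ell\big). \tag{9}$$

**Lemma 3:** There is a random variable $W_L\ge1$, with $P(W_L>A)\le Ce^{-cA}$, such that the following holds for all $A\ge W_L$, all $h,\tilde h\in K_A$ and all intervals $I$ of $\tau\ell$ indices.

(a) $|Z_I(h)|\le CLA^{3/4}\tau^{1/3}$.

(b) If $\tau\le T\le1$, and $|h_j-\tilde h_j|\le T^2$ on $I$ and at its two neighboring indices, then $|Z_I(h)-Z_I(\tilde h)|\le CLA^{3/4}T^{5/4}$.

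*Proof:* The class $K_A$ no longer grows once $A\ge\ell^2$, so it suffices to consider powers of two $A\le2\ell^2$. First let $I$ be dyadic.

The unit ball of the Hölder space $C^{4/3}[0,1]$ has an $\eta$-net in the supremum norm of logarithmic size at most $C\eta^{-3/4}$ (Kolmogorov and Tikhomirov, 1959). Subtract a tangent line and rescale. The restrictions of $K_A$ to $I$ and its neighbors then have a $2^{-i}$-net $\mathcal N_i$, made of such restrictions, with

$$\log|\mathcal N_i|\le C\big[\tau(A2^i)^{3/4}+\log(AL2^{i+1})\big].$$

Use the levels $0\le i\le i_1$, where $2^{-i_1}$ is within a factor two of $\ell^{-9/4}$. Put

$$\Lambda=\log(8L/\tau),\qquad t_i=C\big[\tau(A2^i)^{3/4}+A+i+\Lambda\big].$$

Take two members of $\mathcal N_i\cup\mathcal N_{i-1}$ at distance at most $4\cdot2^{-i}$. By Lemma 1(b), the difference of their values of $Z_I$ is a centered Poisson sum with terms bounded by $C\ell^{-2}$ and variance at most $C\tau2^{-i}$. By Bernstein's inequality, its modulus is at most

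$$C\big(\sqrt{\tau2^{-i}t_i}+t_i\ell^{-2}\big),$$

except with probability $2e^{-t_i}$. The same bound applies at level $0$ to $Z_I$ itself. At level $i_1$ it applies to the centered sum of the envelope $\bar f=\sum_{j\in I}\bar f_j$ around each net point. The union of the exceptional events, over net points, levels and dyadic $I$, has probability at most $Ce^{-A}$.

Outside this union, link $h$ to its successive approximations in the nets. The error left at level $i_1$ is at most the centered envelope sum plus $2n\int\bar fp\le C\tau\ell^{-1/4}$. Since $\tau\ge1/\ell$ and $A\le2\ell^2$, we also have $\sum_it_i\ell^{-2}\le CA^{3/4}\tau\ell^{-1/4}$. The levels $i\ge k$ and the final error therefore contribute at most

$$CA^{3/4}\Big[\tau\big(2^{-k/8}+\ell^{-1/4}\big)+\sqrt{\tau2^{-k}(k+\Lambda)}\Big]. \tag{10}$$

For (a), take $k=0$. For (b), take $T^2\le2^{-k}<2T^2$, link the level-$k$ approximations of $h$ and $\tilde h$, and note that $T\ge1/\ell$. A general interval is a union of dyadic ones, at most two of each length. Summing eq. (10) gives both bounds.

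Finally, let $W_L$ be twice the largest dyadic $A$ at which an exceptional event occurs, or $1$ if there is none. QED.

**Lemma 4:** Consider a chain with $|h_0|\le3$ and at most $3L\ell$ gaps, all in $[\sigma/2,2\sigma]$. Suppose that $|\rho_j|\le1/\ell$ at its interior points. Let $H=\max|v_i-v_j|/(|i-j|/\ell)^{1/3}$. Then

$$\max_j|v_j-v_0|\le(4L)^{1/3}H\le\tfrac12|v_0|+CL^6W_L.$$

*Proof:* Use eq. (9) and Lemma 3(a) with $A=W_L+|v_0|+H$. Since $|v_k-v_i|\le C|V_k-V_i|$, we obtain $H\le CLA^{3/4}$. By Young's inequality this is at most $A/(8L^{1/3})+CL^5$. Rearranging gives the claim. QED.

**Definitions:** The *block* of a site is the interval $0\le\xi\le L\ell$. A *crossing* is a chain in the block such that:

- its gaps lie in $[\sigma/2,2\sigma]$;
- its first and last points are within $\xi$-distance $2$ of the respective ends of the block;
- $|\rho_j|\le\ell^{-3/2}$ at its interior points.

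Let $\Gamma_L$ be the supremum of zero and of the last slopes of all crossings with $v_0\le0$. It depends only on the samples in the block. Suprema of this kind are measurable, and near-maximizers can be chosen measurably, in the completed probability space.

By Lemma 4, $\Gamma_L\le CL^6W_L$. Let $a_L\le CL^6$ be the supremum of $\limsup E[\Gamma_L]$ over all site sequences of all smooth densities. Define

$$\kappa=\frac53\,\inf_{L\ge1}\frac{a_L+1}{L}. \tag{11}$$

**Lemma 5:** Let sites $(x_i,\sigma_i)$ be generated from left to right, with $x_i$ a stopping time and $\sigma_i$ known at $x_i$. Stop when $x_i>1$, or when $\varphi_i=n^{2/3}\sigma_i^{5/3}$ leaves a fixed compact subset of $(0,\infty)$. Assume that

$$G(x_{i+1})-G(x_i)=L\ell_i\sigma_i(1+o(1)).$$

Let $U_i$ be known at $x_{i+1}$, with $|U_i|\le2\log^2n$ and conditional mean at most $a+o(1)$ given the past at $x_i$. Put $\Delta_i=\varphi_i[(1+U_i/\ell_i)^{5/3}-1]$. Then, w.o.p., for all $k<k'$,

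$$\sum_{k\le i<k'}\Delta_i\le\frac{5a}{3L}\big(\omega(x_{k'})-\omega(x_k)\big)+o(1).$$

If the conditional means are at least $a-o(1)$, the reverse inequality holds up to $o(1)$.

*Proof:* The definitions give

$$\omega(x_{i+1})-\omega(x_i)=(1+o(1))L\varphi_i/\ell_i,\qquad\Delta_i=\tfrac53\varphi_iU_i/\ell_i+O(\ell_i^{-2}\log^4n).$$

There are $O(n^{1/5})$ terms, each of size $O(n^{-1/5}\log^2n)$. Apply Azuma's inequality to the centered terms. QED.

*Proof of Proposition 2:* Fix $L$. From a given site, generate adjacent blocks by

$$\sigma_{i+1}=\sigma_i(1+U_i/\ell_i),\qquad U_i=1+\min(\Gamma_L,\log^2n),$$

where $\Gamma_L$ belongs to block $i$. W.o.p. the truncation is never active. By Lemma 5, w.o.p.,

$$\varphi_0\le\varphi_i\le\varphi_0+\frac{5(a_L+1)}{3L}\big(\omega(x_i)-\omega(x_0)\big)+o(1). \tag{12}$$

In particular the sequence stays in a suitable compact set until it passes $1$.

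Suppose that a fixed point satisfies $s(x_i)\le\sigma_i(1-1/(2\ell_i))$. We claim that $s\le\sigma_i(1+o(1))$ on the part of block $i$ in $[0,1]$, and that the same hypothesis holds at $x_{i+1}$ if $x_{i+1}\le1$.

This is clear if all gaps meeting the block are below $0.9\sigma_i$. Otherwise, by eq. (8), the first gap of size at least $0.9\sigma_i$ is at most $\sigma_i$, and all gaps meeting the block equal it up to a factor $1+o(1)$. If $x_{i+1}\le1$, the levels in the block form a crossing with $v_0\le-\frac12+o(1)$. The gap at $x_{i+1}$ therefore has slope at most $\Gamma_L+o(1)$. The extra $1$ in $U_i$ restores the margin, which proves the claim.

Run this construction from every $x_0\in n^{-1}\mathbb Z\cap[0,1]$ and every $\varphi_0$ in a fine fixed grid of $(0,B+1]$. For an arbitrary $x$, eq. (8) shows that $\varphi^\circ$ exceeds $\varphi^\circ(x)$ by at most $o(1)$ up to the next grid point. Choose $L$ nearly attaining the infimum in eq. (11). Then eq. (12) gives the assertion for $x'\ge x$. Reflection gives it for $x'\le x$.

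Finally, if $\varphi^\circ\le B$, then

$$\big(\delta_j^rp(R_j)\big)^{1/(r+1)}=\tfrac12(s_{j-1}+s_j)(1+o(1)).$$

By eq. (8), $n^{2/5}|s_j-s_{j-1}|\to0$ uniformly. Hence $\|\varphi_y-\varphi^\circ\|\to0$. QED.

## Appendix 2

We now show that barriers can gain slope as fast as crossings do, even when the crossings belong to another density and another sample size.

**Definitions:** Given a site, start from the two points $y_0,y_1$ with midpoint $x_0$ and gap $\sigma$. Then $h_0=-\frac12+o(1)$ and $v_0=0$. Let $x_*$ be the right end of the block.

A *continuation* is a barrier starting with these two points, such that its midpoints lie in the block, its gaps lie within $\sigma(1\pm n^{-1/30})$, and its last point is within $\xi$-distance $\log n$ of $x_*$. Let $Y_L$ be the supremum of the last slopes of all continuations, truncated to $[-\log^2n,\log^2n]$.

A *plain step* extends a chain ending at $y_j$ by $y_{j+1}=2w_j-y_j$, where

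$$w_j=\inf\Big\{x>y_j:\ \sum_{w_{j-1}<X\le x}\psi(X-y_j)+\psi(x-y_j)>0\Big\}.$$

It uses no sample beyond $w_j$. On $\mathcal E$, for gaps near $\sigma$, Lemma 2 shows that it changes the gap by at most a factor $1+\beta$. It gives $-C\ell^{-2}\le\rho_j\le0$.

Taking plain steps for as long as the midpoints stay in the block yields, on $\mathcal E$, the *plain continuation*. Its integrand $-\sum_jf_j$ is predictable. Truncate this integrand at $\pm C\ell^{-2}$, and stop it if a gap leaves $[\sigma/2,2\sigma]$; neither change has any effect on $\mathcal E$.

The integral against the compensated Poisson process is a martingale $M$, with jumps at most $C\ell^{-2}$ and predictable variance at most $CL$. Thus $\sup|M|\le\frac12\log^2n$ w.o.p. By eq. (9), w.o.p.,

$$v_j=v_0+M(w_j)+o(1),\qquad Y_L\ge M(x_*)-o(1). \tag{13}$$

The unfinished last cell contributes $o(1)$, by the proof of Lemma 2.

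**Lemma 6:** $\liminf E[Y_1]\ge c>0$.

*Proof:* Let $\theta$ be a large constant. Besides the plain continuation, run a second plain chain, with $y_0$ moved to the right so that $v_0=-\theta/2$. By monotonicity, restoring $y_0$ turns it into a continuation. For this proof, shift $\xi$ so that $h_1=0$ for both chains.

The pendulum $u''=-\sin2\pi u$, started from $u(0)=0$ and $u'(0)=-\frac12$, oscillates. After a half period $t_0$ it has $u'=\frac12$. Put

$$b^{-1}=2^r\int_{-1/2}^{1/2}\psi(u)\sin(2\pi u)\,du>0.$$

Let $Q$ be the Poisson law whose intensity is multiplied by $1-b\theta^2\ell^{-2}\cos2\pi\xi$ on the part of the block where $\xi\le\ell t_0/\theta$. For fixed $\theta$,

$$E[(dQ/dP)^2]\le\exp(C\theta^3).$$

In particular $Q(\mathcal E)\to1$.

Under $Q$, each step in the modified region adds to the slope the drift

$$\frac{2^rb\theta^2}{\ell}\int_{-1/2}^{1/2}\psi(u)\cos\big(2\pi(h_j+u)\big)\,du+o(1/\ell)=-\frac{\theta^2}{\ell}\sin2\pi h_j+o(1/\ell).$$

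What remains of $M$ is a $Q$-martingale with variance at most $C$, independently of $\theta$. With $Q$-probability at least $\frac12$, these martingales stay bounded by a constant for both chains.

On that event, in the time variable $\theta j/\ell$, both paths solve the integrated pendulum equation with error $O(1/\theta)+o(1)$. By Gronwall's inequality on $[0,t_0]$, the first chain leaves the modified region with slope $O(1)$, and the second with slope $\theta/2+O(1)$. Afterwards each slope changes by $O(1)$.

Fix $\theta$ so large that the second last slope exceeds the first by at least $1$. By the Cauchy–Schwarz inequality, this event has $P$-probability at least some $c>0$. Hence $E[Y_1]\ge E[M(x_*)]+c-o(1)=c-o(1)$. QED.

For a function $h$, write $Z_t(h)$ for $Z_I$ of the path $h(j/\ell)$, with $I=\{1,\dots,\lfloor\ell t\rfloor\}$. Take two site sequences, paired term by term, and mark the quantities of the second with a star.

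**Lemma 7:** Fix $L,A,\eta>0$, a polynomial $q$ with $q(0)=0$, and a bounded set $\mathcal H\subset C^{4/3}[0,4L]$ of functions with $|h(0)|\le3$. The two samples can be coupled so that, with probability $1-o(1)$, either $\max(W_L,W_L^*)>A$ or

$$|Z_t(h)-Z_t^*(h-q)|\le\eta\quad\text{for all }h\in\mathcal H,\ t\le2L.$$

*Proof:* Let $\langle u\rangle$ be $u$ minus its nearest integer. In the coordinate $\xi$, the function $\ell^2\sum_jf_j$ equals $2^r\psi(\langle\xi-h(\xi/\ell)\rangle)$, up to a bounded error whose average modulus tends to zero. Hence

$$\operatorname{Cov}\big(Z_t(h),Z_{t'}(\tilde h)\big)\to4^r\int_0^{\min(t,t')}\!\int_0^1\psi(\langle u\rangle)\,\psi\big(\langle u+h(z)-\tilde h(z)\rangle\big)\,du\,dz.$$

The summands are $O(\ell^{-2})$, so all higher cumulants tend to zero. The finite-dimensional limits are therefore centered Gaussian.

The covariance does not depend on the site sequence, and involves the paths only through $h-\tilde h$. Thus, on any finite set of pairs $(h,t)$, the vectors $Z_t(h)$ and $Z_t^*(h-q)$ have the same limit law. They can be coupled so that their difference tends to zero in probability. Conditional distributions extend this to a coupling of the samples.

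When $W_L,W_L^*\le A$, Lemma 3(a) gives a uniform modulus of continuity in $t$. Lemma 3(b), summed over intervals of length $T$, shows that moving $h$ by at most $T^2$ changes either field by $O(T^{1/4})$. Since $\mathcal H$ is totally bounded in the supremum norm, a sufficiently fine finite set of pairs suffices. QED.

**Lemma 8:** For all large $L$, and along every site sequence, $\liminf E[Y_L]\ge a_L-C\sqrt L$.

*Proof:* Star the given sequence. Choose an unstarred one with $\lim E[\Gamma_L]\ge a_L-1$. Put

$$\gamma=\frac1{4L},\qquad q(t)=2\sqrt L\,t+\tfrac12\gamma t^2.$$

We work on the event that $W_L,W_L^*,W_1,W_1^*\le c\sqrt L$, with $c$ small, and that $\mathcal E^*$ and eq. (13) hold for the starred sample. In the first two steps, $O(\cdot)$ constants may depend on $L$, but not on the small number $T$ chosen below.

*Step 1: transfer.* Suppose $\Gamma_L>0$. Take a crossing with $v_0\le0$ whose last slope is positive and at least $\Gamma_L-\frac14$. By Lemma 4, its extended interpolant $h$ belongs to a bounded set $\mathcal H$ depending only on $L$. The crossing ends at $t=j/\ell=L+o(1)$.

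By eq. (9) and Lemma 3(a), $h'(t)-h'(0)=Z_t(h)+o(1)$ for $t\le L+o(1)$. Apply Lemma 7 with $\eta=T^{5/4}$, and add its conclusion to our event. The target $\tilde h=h-q$ then satisfies

$$\tilde h'(t)-\tilde h'(0)=Z_t^*(\tilde h)-\gamma t+O(T^{5/4}). \tag{14}$$

*Step 2: an exact barrier near the target.* Build a path $\hat h$ for the starred sample, starting from the first two points of $\tilde h$. At each step, given $u\in[0,2\gamma]$, choose the next point so that

$$-u/\ell^*-C(\ell^*)^{-2}\le\rho_j\le-u/\ell^*.$$

This is possible by Lemma 2, because $\rho_j$ is monotone in that point and has jumps at most $C(\ell^*)^{-2}$. The result is a barrier. By eq. (8) and Lemma 4, it lies in a class $K_A$ with $A$ depending only on $L$, whatever values of $u$ are used.

Keep $u=u_i$ constant for $t\in[iT,(i+1)T]$. Let $e=\hat h-\tilde h$, and let $e'$ be the difference of the slopes. As long as $|e|\le T^2$, eqs. (9) and (14) and Lemma 3(b) give on this interval

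$$e'(t)=e'(iT)+(\gamma-u_i)(t-iT)+O(T^{5/4}). \tag{15}$$

Rounding times to the grid adds only $o(1)$. Choose

$$u_i=\gamma+T^{-2}\big(e(iT)+\tfrac32Te'(iT)\big).$$

Then the vectors $\mathbf e_i=(e(iT),Te'(iT))^{\mathsf T}$ obey

$$\mathbf e_{i+1}=\begin{pmatrix}1/2&1/4\\-1&-1/2\end{pmatrix}\mathbf e_i+O(T^{9/4}),\qquad\mathbf e_0=o(1).$$

The square of this matrix is zero, so the errors do not accumulate. By induction, $\mathbf e_i=O(T^{9/4})$ and $u_i=\gamma+O(T^{1/4})$. By eq. (15), $e=O(T^{9/4})$ and $e'=O(T^{5/4})$ at all times.

For small fixed $T$, this keeps $u_i\in[0,2\gamma]$ and $|e|\le T^2/2$. A single step changes $e$ by $o(1)$, so the induction continues to the end of the block. The last slope of $\hat h$ is at least $\Gamma_L-2\sqrt L-1$.

*Step 3: joining.* Let $h^{\rm pl}$ be the path of the starred plain continuation. Apply Lemma 4 with $L=1$ to the initial parts of $h$ and $h^{\rm pl}$. For $t\le1$ it gives $h'\le\frac12\sqrt L$, and slopes of $h^{\rm pl}$ at least $-\frac12\sqrt L$. The slopes of $\hat h$ there are at most $-\sqrt L$.

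Now $h_0^{\rm pl}=-\frac12+o(1)$ and $0\le\hat h_0\le2$. So for large $L$ there is a $j\ge1$ with

$$h_j^{\rm pl}\le\hat h_j,\qquad h_{j+1}^{\rm pl}>\hat h_{j+1}.$$

Follow $h^{\rm pl}$ up to index $j$ and $\hat h$ afterwards. Each of the two points at the junction has had one neighbor moved to the left, so the result is a barrier. The new gap lies between the two it replaces. We have thus obtained a continuation.

*Step 4: expectations.* The event we have used fails with probability at most $Ce^{-c\sqrt L}+o(1)$. Since $E[\Gamma_L^2]\le CL^{12}$, its complement contributes at most $C+o(1)$ to $E[\Gamma_L]$. On the complement, and when $\Gamma_L=0$, use eq. (13), where $E|M(x_*)|\le C\sqrt L$. Altogether,

$$E[Y_L^*]\ge E[\Gamma_L]-C\sqrt L-o(1).$$

QED.

*Proof of Proposition 3:* By eq. (11), $a_L\ge\frac35\kappa L-1$ for every $L$. If $c<\kappa$, Lemma 8 therefore provides an $L$ with

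$$\liminf E[Y_L]\ge\tfrac35\,cL$$

along every site sequence. By Lemma 6, the same holds with $L=1$ for some $c=c_0>0$.

Start at $x_0=0$ with $\varphi_0=\varphi(0)$. At the site $(x_i,\sigma_i)$, choose a continuation whose last slope is at least $Y_L-1/n$. By eq. (13), one exists w.o.p. Then take plain steps until the last midpoint has passed the end of the block. This takes $O(\log n)$ steps and changes the slope by $O(n^{-1/20}\log n)$. The construction is stopped if any of these statements fails; w.o.p. this never happens.

Put $U_i=Y_L-n^{-1/30}$. With $\Delta_i$ as in Lemma 5, define $\sigma_{i+1}$ through

$$\varphi_{i+1}=\min\{\varphi_i+\Delta_i,\ \varphi(x_i)\}.$$

Then $\sigma_{i+1}$ is at most the last gap of the barrier built so far. For the next stage only, move the second last point to the right until the last gap equals $\sigma_{i+1}$. Let $x_{i+1}$ be the resulting midpoint. By monotonicity, any continuation of this pair also extends the true barrier.

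No sample beyond $x_{i+1}$ has been used. By the strong Markov property, Lemma 5 applies with $a=\frac35cL$.

For a given $i$, let $k\le i$ be the last index at which the minimum was attained by its second term, or $k=0$ if there is none. Since $\varphi$ is continuous and $\varphi-c\,\omega$ is nonincreasing, w.o.p.

$$\varphi(x_i)+o(1)\ge\varphi_i\ge\varphi(x_k)+c\big(\omega(x_i)-\omega(x_k)\big)-o(1)\ge\varphi(x_i)-o(1).$$

So $\varphi_i$ stays in a compact subset of $(0,\infty)$, and the construction continues until it passes $1$. All gaps of stage $i$ equal $\sigma_i(1+o(1))$. The barrier is complete, and its gap profile converges uniformly to $\varphi$. QED.

## Nomenclature

$D_r$ : $r$-th power law distortion, eq. (1)

$F_y,\ F_\varphi$ : counting functions of a codebook and of a profile

$g,\ G$ : $p^{1/(r+1)}$ and its integral

$h_j,\ v_j$ : path and slope of a chain in a block

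$\ell$ : cube root of the expected number of samples in a gap of size $\sigma$

$n,\ N$ : numbers of training samples and of levels

$s_j$ : gap between consecutive points, measured by $G$

$S_j,\ \rho_j$ : pull on a point and its normalized form

$Z_I$ : accumulated sampling noise along a path

$\Gamma_L,\ Y_L$ : largest slope gained over a block by a crossing and by a continuation

$\kappa_r$ : limiting Lipschitz constant, eq. (11)

$\varphi_y,\ \varphi^\circ$ : profile and gap profile

$\omega$ : coordinate in which admissible profiles are Lipschitz, eq. (3)
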